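# Regular ε-Subdifferentiability and the Weak Moreau-Rockafellar Rule: Classification of the Solid Ordering Cones in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Rockafellar rule for weak ε-subdifferentials of vector mappings is known under a hypothesis called w-regular ε-subdifferentiability. It requires every ε-subgradient of a scalarization to come from a strong approximate subgradient. We determine when this hypothesis is automatic. Let $X$ be a nonzero Hausdorff locally convex space, let $Y$ be a Banach space ordered by a closed, pointed and solid convex cone $D$, and let $\varepsilon>0$. We prove that all continuous $D$-convex mappings from $X$ to $Y$ satisfy the hypothesis if and only if $Y$ is finite dimensional and either $D$ is simplicial, or $\dim X=1$ and $D$ is polyhedral. The same condition characterizes the validity of the sum rule for all such mappings and all admissible convex error sets. If $X$ contains a complemented copy of $\mathbb R\times Y$, the rule with one fixed interior error vector already forces $D$ to be simplicial.

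*Keywords:* Vector optimization, ε-subdifferential, regular subdifferentiability, Moreau-Rockafellar theorem, simplicial cone, polyhedral cone

*Mathematics Subject Classification:* 90C48, 90C25, 90C29, 46A40, 46B20

## 1. Introduction

Two kinds of approximate subgradients are used in convex vector optimization. The strong ones, due to Kutateladze [9], are the linear parts of the affine minorants of a mapping. The weak ones describe the approximate weak efficient solutions of its linear perturbations. Sum rules combine both kinds: a weak subgradient of $f_1+f_2$ is decomposed into a weak subgradient of $f_1$ and a strong subgradient of $f_2$.

A rule of this type was obtained by El Maghri and Laghdir [4] in the exact case, and by El Maghri [2] when the error is a vector (see [3, 5, 6] for related calculus and applications). Gutiérrez, Huerga, Jiménez and Novo [7, Theorem 4.16] extended it to errors given by convex sets, as a tool for studying Henig approximate proper solutions of problems with difference of vector mappings. In addition to convexity and a qualification condition, the approximate rules assume that $f_2$ is *w-regular ε-subdifferentiable*. This means that, for every nonzero positive functional $\mu$, each ε-subgradient of $\mu\circ f_2$ is the composition of $\mu$ with a strong subgradient of $f_2$ of matching error.

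It is natural to ask whether this assumption is a restriction at all for continuous convex mappings. For the nonnegative orthant it follows from the scalar sum rule. For $\varepsilon=0$, results of Valadier [13] and Zowe [16] give it under compactness assumptions on the order. In finite dimensional spaces it holds with $\varepsilon=0$ for every closed pointed convex cone (Luc, Tan and Tinh [11]). One could therefore expect it to be automatic for $\varepsilon>0$ too, at least in finite dimensions. We are not aware of any result that decides this question.

In this work we answer it for closed, pointed and solid convex cones $D$ in a Banach space $Y$, and for continuous $D$-convex mappings defined on a nonzero Hausdorff locally convex space $X$. For each $\varepsilon>0$, all these mappings are w-regular ε-subdifferentiable if and only if $Y$ is finite dimensional and

- $D$ is polyhedral, when $\dim X=1$;
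- $D$ is simplicial, when $\dim X\ge2$.

In every other case there is an ε-subgradient of a scalarization that does not come from any strong subgradient, however large its error. Moreover, the same condition characterizes the validity of the sum rule of [7] for all these mappings and all admissible error sets.

The result is reminiscent of the theorem of Bonnice, Silverman and To [1, 12], according to which the vector Hahn-Banach theorem characterizes the least upper bound property. The two classifications are different, however. The order complete lattice $\ell_\infty$ fails ours, and a polyhedral cone that is not a lattice cone satisfies it on the line but not on the plane.

The paper is organized as follows. In Section 2 we fix the notation and recall the results that will be used. In Section 3 we prove the sufficiency part and introduce singular pairs, which are the obstructions to regularity. In Section 4 we construct them, on the line for every nonpolyhedral cone and on the plane for every nonsimplicial polyhedral cone. In Section 5 we state the characterization and derive its consequences for the sum rule.

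## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real Hausdorff locally convex space and $Y\ne\{0\}$ is a real Banach space. The ordering cone $D\subset Y$ is closed, convex, pointed ($D\cap(-D)=\{0\}$) and solid ($\operatorname{int}D\neq\emptyset$). We write $y_1\le_D y_2$ if $y_2-y_1\in D$, and
$$D^+:=\{\mu\in Y^*:\langle\mu,d\rangle\ge0,\ \forall\,d\in D\}.$$
Every nonzero element of $D^+$ is positive on $\operatorname{int}D$.

The cone $D$ is *polyhedral* if it is generated by finitely many vectors, and *simplicial* if it is generated by finitely many linearly independent vectors. Since $D$ is solid, both properties imply $\dim Y<\infty$.

We denote by $\mathcal L(X,Y)$ the space of continuous linear mappings, and by $\Gamma(X)$ the set of continuous mappings $f:X\to Y$ that are $D$-convex, i.e.,
$$f(tx+(1-t)x')\le_D tf(x)+(1-t)f(x'),\quad\forall\,x,x'\in X,\ \forall\,t\in[0,1].$$
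An *affine minorant* of $f$ is a continuous affine mapping $A:X\to Y$ such that $A(x)\le_Df(x)$ for all $x\in X$.

For $h:X\to\mathbb R$ and $\varepsilon\ge0$,
$$\partial_\varepsilon h(x_0):=\{x^*\in X^*:h(x)\ge h(x_0)-\varepsilon+\langle x^*,x-x_0\rangle,\ \forall\,x\in X\}.$$
If $h_1,h_2$ are continuous and convex, then $\partial_0h_1(x_0)\ne\emptyset$ and (see [15, Theorem 2.8.7])
$$\partial_\varepsilon(h_1+h_2)(x_0)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\{\partial_{\varepsilon_1}h_1(x_0)+\partial_{\varepsilon_2}h_2(x_0)\}.\tag{1}$$

**Definition 2.1.** Let $f\in\Gamma(X)$, $x_0\in X$, $q\in D$ and $\emptyset\ne C\subset Y$. The *strong* and the *weak* subdifferential of $f$ at $x_0$, with errors $q$ and $C$ respectively, are
$$\hat\partial_qf(x_0):=\{T\in\mathcal L(X,Y):f(x_0)-q+T(x-x_0)\le_Df(x),\ \forall\,x\in X\},$$
$$\partial_Cf(x_0):=\{T\in\mathcal L(X,Y):f(x)-f(x_0)-T(x-x_0)+c\notin-\operatorname{int}D,\ \forall\,x\in X,\ \forall\,c\in C\}.$$

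These sets are denoted by $\hat\partial^D_{q,1}f(x_0)$ and $\partial^D_{C,1}f(x_0)$ in [7]. The next notion is due to El Maghri [2] (see [7, Definition 4.12(b)]).

**Definition 2.2.** Let $\varepsilon\ge0$. A mapping $f\in\Gamma(X)$ is *w-regular ε-subdifferentiable* at $x_0$ if
$$\partial_\varepsilon(\mu\circ f)(x_0)=\bigcup_{\substack{q\in D_\varepsilon\\ \langle\mu,q\rangle=\varepsilon}}\mu\circ\hat\partial_qf(x_0),\quad\forall\,\mu\in D^+\setminus\{0\},\tag{2}$$
where $D_\varepsilon:=D$ for $\varepsilon>0$ and $D_0:=\{0\}$.

The inclusion "$\supset$" in (2) always holds.

We call a set $C$ *admissible* if it is nonempty and convex, $0\notin C$ and $C\cap(-\operatorname{int}D)=\emptyset$. The following result is [7, Theorem 4.16], specialized to our framework. We include its short proof because the notation is different.

**Theorem 2.3.** *Let $f_1,f_2\in\Gamma(X)$, $x_0\in X$ and let $C$ be admissible. If $f_2$ is w-regular ε-subdifferentiable at $x_0$ for all $\varepsilon\ge0$, then*
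$$\partial_C(f_1+f_2)(x_0)=\bigcup_{q\in D}\{\partial_{C-q}f_1(x_0)+\hat\partial_qf_2(x_0)\}.\tag{3}$$

**Proof.** The inclusion "$\supset$" follows from $D+\operatorname{int}D=\operatorname{int}D$.

Let $T\in\partial_C(f_1+f_2)(x_0)$ and put $g:=f_1+f_2-T$. The convex set $g(X)-g(x_0)+C+D$ does not meet $-\operatorname{int}D$, so some $\mu\in D^+\setminus\{0\}$ is nonnegative on it. Then $\tau:=\inf_{c\in C}\langle\mu,c\rangle\in[0,+\infty)$ and $\mu\circ T\in\partial_\tau(\mu\circ f_1+\mu\circ f_2)(x_0)$. By (1) and (2), there are $q\in D$ with $\langle\mu,q\rangle\le\tau$ and $T_2\in\hat\partial_qf_2(x_0)$ such that
$$\mu\circ(T-T_2)\in\partial_{\tau-\langle\mu,q\rangle}(\mu\circ f_1)(x_0).$$
As $\mu$ is negative on $-\operatorname{int}D$, this gives $T-T_2\in\partial_{C-q}f_1(x_0)$. □

**Remark 2.4.** In [7] the union is written with the sets $(C+\operatorname{int}D-q)\setminus\{0\}$, and only over those $q$ for which some $\mu\in D^+\setminus\{0\}$ is nonnegative on this set. For these $q$ the weak subdifferential is the same as in (3). For the others, $C-q$ meets $-\operatorname{int}D$ and so $\partial_{C-q}f_1(x_0)=\emptyset$. Thus the two formulas agree.

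Two classical results on polyhedrality will be needed.

**Theorem 2.5** (see [8, 14]). *A closed convex cone $P$ in a finite dimensional space is finitely generated if and only if $P+\mathbb R\lambda$ is closed for all $\lambda\in P$.*

**Theorem 2.6** (Lindenstrauss [10]). *Every infinite dimensional dual Banach space has a finite dimensional subspace whose unit ball is not a polytope.*

## 3. Regular mappings and singular pairs

We begin with the positive result. Its simplicial case is the familiar one of the nonnegative orthant.

**Theorem 3.1.** *Suppose that $D$ is simplicial, or that $\dim X=1$ and $D$ is polyhedral. Then every $f\in\Gamma(X)$ is w-regular ε-subdifferentiable at every point, for all $\varepsilon\ge0$.*

**Proof.** Let $d_1,\dots,d_m$ generate $D$. We first show that
$$f=A+\sum_{j=1}^m\varphi_j\,d_j,\tag{4}$$
where $A$ is continuous and affine and each $\varphi_j:X\to\mathbb R$ is continuous and convex.

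If $D$ is simplicial, we take the $d_j$ to be a basis of $Y$, the $\varphi_j$ to be the coordinates of $f$, and $A=0$.

Suppose now that $X=\mathbb R$ and $D$ is polyhedral. Since $D^+$ spans $Y^*$, the coordinates of $f$ are differences of convex functions. Hence the distributional derivative $f''$ has the form $h\rho$, with $\rho$ a positive Radon measure and $h:\mathbb R\to Y$ a bounded Borel mapping. Applying the finitely many generators of $D^+$, we see that $h\in D$ $\rho$-almost everywhere.

By Carathéodory's theorem, $D$ is a finite union of cones generated by linearly independent subsets of $\{d_1,\dots,d_m\}$. We expand $h(x)$ in the first of these cones that contains it. This gives $h=\sum_jh_jd_j$ almost everywhere, with bounded Borel functions $h_j\ge0$. Choose convex functions $\varphi_j$ with $\varphi_j''=h_j\rho$. Then $f-\sum_j\varphi_jd_j$ has zero second derivative, and (4) follows.

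Let $A_0$ be the linear part of $A$. Consider $\mu\in D^+\setminus\{0\}$ and $x^*\in\partial_\varepsilon(\mu\circ f)(x_0)$. The set $J:=\{j:\langle\mu,d_j\rangle>0\}$ is nonempty, because $D$ is solid. By (1) and (4) there are $\varepsilon_j\ge0$ and $x_j^*\in\partial_{\varepsilon_j}\varphi_j(x_0)$, $j\in J$, such that
$$\sum_{j\in J}\langle\mu,d_j\rangle\varepsilon_j=\varepsilon,\qquad x^*=\mu\circ A_0+\sum_{j\in J}\langle\mu,d_j\rangle x_j^*.$$
For $j\notin J$ put $\varepsilon_j:=0$ and choose any $x^*_j\in\partial_0\varphi_j(x_0)$. Define
$$q:=\sum_{j=1}^m\varepsilon_jd_j,\qquad T:=A_0+\sum_{j=1}^m\langle x_j^*,\cdot\rangle d_j.$$
Then $q\in D_\varepsilon$, $\langle\mu,q\rangle=\varepsilon$, $T\in\hat\partial_qf(x_0)$ and $\mu\circ T=x^*$. □

Next we show that regularity can fail for two standard cones.

**Example 3.2.** (a) Let $D$ be the cone of positive semidefinite $2\times2$ matrices, $\langle\mu,y\rangle:=y_{11}$ and
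$$f(x):=\begin{pmatrix}e^{-x}&x^2/2\\x^2/2&e^x\end{pmatrix},\quad x\in\mathbb R.$$
Then $f''(x)\in D$ for all $x$, so $f\in\Gamma(\mathbb R)$, and $0\in\partial_1(\mu\circ f)(0)$. If (2) held with $\varepsilon=1$, then $f$ would have an affine minorant $A$ with $A_{11}=0$. Hence
$$e^{-x}(e^x-A_{22}(x))\ge(x^2/2-A_{12}(x))^2,\quad\forall\,x\in\mathbb R,$$
which is false for large $x$.

(b) Let $Y=\ell_\infty$ with its usual order, $\langle\mu,y\rangle:=\sum_n2^{-n}y_n$ and $f(x):=(n\max\{x-n,0\})_{n\ge1}$. Then $f\in\Gamma(\mathbb R)$ and $(\mu\circ f)(x)\ge2x-6$, so $2\in\partial_6(\mu\circ f)(0)$. The slope $v$ of any affine minorant of $f$ satisfies $v_n\le n$ for all $n$. Thus $\langle\mu,v\rangle=2$ would force $v_n=n$ for all $n$, which is impossible in $\ell_\infty$.

The following notion describes a failure that cannot be repaired by enlarging the error.

**Definition 3.3.** A *singular pair on $\mathbb R^k$* consists of $f\in\Gamma(\mathbb R^k)$ and $\mu\in D^+\setminus\{0\}$ such that $\mu\circ f$ is bounded below, but $f$ has no affine minorant $A$ for which $\mu\circ A$ is constant.

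**Lemma 3.4.** *Let $(f,\mu)$ be a singular pair on $\mathbb R^k$, and suppose that $\dim X\ge k$. For all $x_0\in X$ and $\varepsilon>0$ there is $\tilde f\in\Gamma(X)$ such that*
$$0\in\partial_\varepsilon(\mu\circ\tilde f)(x_0)\setminus\bigcup_{q\in D}\mu\circ\hat\partial_q\tilde f(x_0).$$
*Moreover, if $X=\mathbb R^l$, then $(\tilde f,\mu)$ is a singular pair on $\mathbb R^l$.*

**Proof.** Choose continuous linear mappings $\iota:\mathbb R^k\to X$ and $\pi:X\to\mathbb R^k$ such that $\pi\circ\iota$ is the identity. Take $t>0$ with
$$t\big((\mu\circ f)(0)-\inf(\mu\circ f)\big)\le\varepsilon,$$
and put $\tilde f(x):=tf(\pi(x-x_0))$. Then $\mu\circ\tilde f$ is bounded below and $0\in\partial_\varepsilon(\mu\circ\tilde f)(x_0)$.

If $A$ is an affine minorant of $\tilde f$, then $z\mapsto t^{-1}A(x_0+\iota z)$ is an affine minorant of $f$. Hence $\mu\circ A$ is not constant. In particular, $\mu\circ T\ne0$ for all $q\in D$ and $T\in\hat\partial_q\tilde f(x_0)$. □

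## 4. Construction of singular pairs

We first work on the line. The mapping constructed below has an affine asymptote after composition with $\mu$, while its slopes diverge in a direction that $\mu$ does not control.

**Theorem 4.1.** *Let $\mu\in D^+\setminus\{0\}$ and suppose that $D^++\mathbb R\mu$ is not weak\* closed. Then there is a $C^\infty$ mapping $f$ such that $(f,\mu)$ is a singular pair on $\mathbb R$.*

**Proof.** Put $P:=D^++\mathbb R\mu$ and let $\mathbb B^*$ be the closed unit ball of $Y^*$. Since $P$ is a convex cone, the Krein-Šmulian theorem gives a functional $\nu\notin P$ in the weak\* closure of $P\cap\mathbb B^*$.

For each $M>0$ we have $\nu+M\mu\notin D^+$, so there is $d\in D$ with $\langle\nu,d\rangle<-M\langle\mu,d\rangle\le0$. After normalization we obtain
$$\inf\{\langle\mu,d\rangle:d\in D,\ \langle\nu,d\rangle=-1\}=0.\tag{5}$$

We now construct several sequences by induction, starting with $t_1:=1$. Once $t_n$ is known, we use (5) to choose $d_n\in D$ such that
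$$\langle\nu,d_n\rangle=-1,\qquad t_n\langle\mu,d_n\rangle\le2^{-n}.$$
Put $s_n:=\sum_{k\le n}d_k$ and $w_n:=\sum_{k\le n}t_kd_k$. As $\langle\nu,s_n\rangle=-n$, there are $\nu_n\in P\cap\mathbb B^*$ and $M_n\ge0$ with
$$\langle\nu_n,s_n\rangle\le1-n,\qquad\nu_n+M_n\mu\in D^+.\tag{6}$$
Finally, we set
$$r_n:=t_n+1+M_n+\|w_n\|,\qquad t_{n+1}:=r_n+1.$$

Let $\theta:\mathbb R\to\mathbb R$ be a convex $C^\infty$ function that equals $\max\{t,0\}$ for $|t|\ge1$. Observe that $\theta(t)\ge t$ for all $t$. Choose $e\in D$ with $\langle\mu,e\rangle=1$, put $\alpha:=\sum_n\langle\mu,d_n\rangle\le1$, and define
$$f(x):=\sum_{n=1}^\infty\theta(x-t_n)\,d_n-\alpha x\,e.$$
The sum is locally finite, so $f$ is $C^\infty$ and $D$-convex. Moreover,
$$(\mu\circ f)(x)\ge\sum_n\langle\mu,d_n\rangle(x-t_n)-\alpha x\ge-1,\quad\forall\,x\in\mathbb R.$$
At the points $r_n$ we have
$$f(r_n)=r_n(s_n-\alpha e)-w_n,\qquad(\mu\circ f)(r_n)\le0.\tag{7}$$

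Suppose that $x\mapsto u+xv$ is an affine minorant of $f$ with $\langle\mu,v\rangle=0$. Then $y_n:=f(r_n)-u-r_nv\in D$, and (7) gives $\langle\mu,y_n\rangle\le|\langle\mu,u\rangle|$. From (6), (7) and $\|\nu_n\|\le1$ we deduce that
$$0\le\langle\nu_n+M_n\mu,y_n\rangle\le r_n\big(1-n+\|\alpha e+v\|\big)+\|w_n\|+\|u\|+M_n|\langle\mu,u\rangle|.$$
Since $r_n\ge\max\{1,M_n,\|w_n\|\}$, division by $r_n$ yields
$$0\le2-n+\|\alpha e+v\|+\|u\|+|\langle\mu,u\rangle|,\quad\forall\,n,$$
which is a contradiction. □

**Proposition 4.2.** *If $D^++\mathbb R\mu$ is weak\* closed for all $\mu\in D^+\setminus\{0\}$, then $Y$ is finite dimensional and $D$ is polyhedral.*

**Proof.** Let $E\subset Y^*$ be a finite dimensional subspace. For each $\lambda\in D^+\cap E$, the set
$$(D^+\cap E)+\mathbb R\lambda=(D^++\mathbb R\lambda)\cap E$$
is closed. By Theorem 2.5,
$$D^+\cap E\text{ is finitely generated, for every finite dimensional subspace }E\subset Y^*.\tag{8}$$
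If $\dim Y<\infty$, we take $E=Y^*$ and conclude by the bipolar theorem.

Suppose that $\dim Y=\infty$. As $D$ is closed and pointed, $D^+$ separates the points of $Y$. Hence it contains a linearly independent sequence $(\mu_n)$ of unit vectors. Define
$$\mu:=\sum_{n=1}^\infty2^{-n}\mu_n,\qquad W:=(D^+-\mu)\cap(\mu-D^+),$$
$$L:=(D^++\mathbb R\mu)\cap(-D^++\mathbb R\mu).$$
By hypothesis, $L$ is a weak\* closed subspace of $Y^*$, and $L=\bigcup_{n\ge1}nW$. Since $2^{-n}\mu_n\in W$ for all $n$, the space $L$ is infinite dimensional.

The set $W$ is convex, symmetric and weak\* closed. It is also bounded. Indeed, if $D$ contains the closed ball of center $e$ and radius $r>0$, then $r\|\lambda\|\le\langle\lambda,e\rangle$ for all $\lambda\in D^+$. Thus $r\|\mu+\nu\|\le2\langle\mu,e\rangle$ for all $\nu\in W$.

By Baire's theorem, $W$ is the unit ball of an equivalent norm on $L$. This is a dual norm, because $L$ is the dual of a quotient of $Y$ and $W$ is weak\* closed. If $E_0\subset L$ is a finite dimensional subspace, then (8) applied to $E:=E_0+\mathbb R\mu$ shows that $W\cap E_0$ is a polytope. This contradicts Theorem 2.6. □

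Polyhedral cones require a different idea, since by Theorem 3.1 they have no singular pairs on the line. We use one function $\psi$ of two variables whose curvature is dominated by two convex functions with different behavior at infinity.

**Lemma 4.3.** *There exist real analytic functions $\varphi,\chi,\psi:\mathbb R^2\to\mathbb R$ with the following properties.*

(a) *The functions $\varphi+\psi$ and $\varphi-\psi$ are convex and nonnegative. For each fixed $x_2$, they tend to $0$ as $x_1\to+\infty$.*

(b) *The functions $\chi+\psi$ and $\chi-\psi$ are convex, and they do not have affine minorants with the same linear part.*

**Proof.** Put $\kappa:=4\sup_{t\in\mathbb R}(4t^2+4|t|+3)e^{-t^2}\cosh t$, and define
$$\varphi(x):=\kappa e^{x_2^2}\int_0^1e^{-sx_1}\,ds,\qquad\psi(x):=\int_0^1e^{-sx_1}\frac{\sinh(sx_2)}s\,ds,$$
$$\chi(x):=\int_0^1\frac{e^{-sx_1}\cosh(sx_2)-1}s\,ds.$$
The integrands are entire in $x$ and extend continuously to $s=0$, so the three functions are real analytic.

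(a) For $0<s\le1$, let
$$\sigma_s(t):=\frac{\sinh(st)}s,\qquad\rho_s(t):=\kappa^{-1}e^{-t^2}\sigma_s(t).$$
Each of $|\sigma_s(t)|$, $|\sigma_s'(t)|$ and $|\sigma_s''(t)|$ is at most $\cosh t$. By the choice of $\kappa$, each of $|\rho_s|$, $|\rho_s'|$ and $|\rho_s''|$ is at most $1/4$. Hence the functions $h_s^\pm(t):=t^2+\log(1\pm\rho_s(t))$ satisfy
$$(h^\pm_s)''=2\pm\frac{\rho_s''}{1\pm\rho_s}-\frac{(\rho_s')^2}{(1\pm\rho_s)^2}\ge2-\frac13-\frac19>0.$$
Since
$$(\varphi\pm\psi)(x)=\kappa\int_0^1\exp\big(-sx_1+h_s^\pm(x_2)\big)\,ds,$$
both functions are positive and convex. Their limit as $x_1\to+\infty$ is $0$, by dominated convergence.

(b) We have $(\chi\pm\psi)(x)=F(x_1\mp x_2)$, where
$$F(t):=\int_0^1\frac{e^{-st}-1}s\,ds=-\int_0^t\frac{1-e^{-u}}u\,du.$$
The first expression shows that $F$ is convex, and the second one shows that $F(t)\to-\infty$ as $t\to+\infty$.

Suppose that $F(x_1-x_2)$ and $F(x_1+x_2)$ both have affine minorants with linear part $\alpha x_1+\beta x_2$. Restricting to the lines $x_1=x_2$ and $x_1=-x_2$, respectively, we obtain $\alpha+\beta=0$ and $\alpha-\beta=0$. Then $F$ is bounded below, which is a contradiction. □

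For the next two results, $D$ is polyhedral. We write
$$D=\{y\in Y:\langle\lambda_i,y\rangle\ge0,\ i=1,\dots,m\},\qquad\lambda_i\ne0,$$
and for $d\in D$ we put
$$N(d):=\{y\in Y:\langle\lambda_i,y\rangle=0\text{ whenever }\langle\lambda_i,d\rangle=0\}.$$
If $g$ generates an extreme ray of $D$, then $N(g)=\mathbb Rg$, because $g\pm ty\in D$ for $y\in N(g)$ and small $t>0$.

**Lemma 4.4.** *Suppose that $D$ is polyhedral and not simplicial. Then there exist a generator $g$ of an extreme ray of $D$, vectors $d\in D$ and $v\in Y$, and functionals $\lambda^+,\lambda^-\in D^+$ such that*
$$|\langle\lambda_i,v\rangle|\le\langle\lambda_i,d\rangle+\langle\lambda_i,g\rangle,\quad i=1,\dots,m,\tag{9}$$
$$\langle\lambda^\pm,d\rangle=0,\qquad\langle\lambda^\pm,g\rangle=1,\qquad\langle\lambda^\pm,v\rangle=\pm1.\tag{10}$$

**Proof.** The extreme rays generate $D$, so they are linearly dependent. Take a minimal dependent family of them. After rescaling the generators, the dependence reads
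$$g_1+\dots+g_k=h_1+\dots+h_l,$$
where all the vectors generate different extreme rays. We have $k,l\ge1$ because $D$ is pointed, and $l\ge2$ because the ray of $h_1$ is extreme. By minimality, $h_1\notin\operatorname{span}\{g_1,\dots,g_k\}$. On the other hand, $h_1\in N(g_1+\dots+g_k)$.

Hence there is a least index $j$ for which the inclusion
$$\operatorname{span}\{g_1,\dots,g_j\}\subset N(g_1+\dots+g_j)$$
is strict, and $j\ge2$. Put $d_0:=g_1+\dots+g_{j-1}$ and $g:=g_j$, and choose
$$w\in N(d_0+g)\setminus(N(d_0)+\mathbb Rg).$$

Let $J:=\{i:\langle\lambda_i,d_0\rangle=0,\ \langle\lambda_i,g\rangle>0\}$. The quotients $\langle\lambda_i,w\rangle/\langle\lambda_i,g\rangle$, $i\in J$, take at least two values. Otherwise $w-cg\in N(d_0)$ for some $c\in\mathbb R$. We can therefore choose $v=aw+bg$, with $a>0$, such that the largest and the smallest of the quotients $\langle\lambda_i,v\rangle/\langle\lambda_i,g\rangle$, $i\in J$, are $1$ and $-1$.

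As $v\in N(d_0+g)$, we get $|\langle\lambda_i,v\rangle|\le\langle\lambda_i,g\rangle$ for every $i$ with $\langle\lambda_i,d_0\rangle=0$. Thus (9) holds for $d:=td_0$, if $t>0$ is large enough. Finally, (10) holds for the functionals $\lambda_i/\langle\lambda_i,g\rangle$ at two indices $i\in J$ where the values $1$ and $-1$ are attained. □

**Theorem 4.5.** *If $D$ is polyhedral and not simplicial, then there is a singular pair $(f,\mu)$ on $\mathbb R^2$ with $f$ real analytic.*

**Proof.** With the functions of Lemma 4.3 and the vectors of Lemma 4.4, define
$$f:=\varphi\,d+\chi\,g+\psi\,v.$$
By (9), for each $i$ there is $\theta_i\in[-1,1]$ such that
$$\lambda_i\circ f=\langle\lambda_i,d\rangle(\varphi+\theta_i\psi)+\langle\lambda_i,g\rangle(\chi+\theta_i\psi).\tag{11}$$
All these functions are convex, so $f\in\Gamma(\mathbb R^2)$.

Let $I:=\{i:\langle\lambda_i,g\rangle=0\}$. This set is nonempty, since $N(g)=\mathbb Rg\ne Y$. Hence
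$$\mu:=\sum_{i\in I}\lambda_i\in D^+\setminus\{0\}.$$
By (11) and Lemma 4.3(a), for $i\in I$ the function $\lambda_i\circ f$ is nonnegative, and it tends to $0$ as $x_1\to+\infty$ with $x_2$ fixed. In particular, $\mu\circ f\ge0$.

Suppose that $A(x)=u+x_1v_1+x_2v_2$ is an affine minorant of $f$ with $\langle\mu,v_1\rangle=\langle\mu,v_2\rangle=0$. For $i\in I$ we have
$$\langle\lambda_i,u\rangle+x_1\langle\lambda_i,v_1\rangle+x_2\langle\lambda_i,v_2\rangle\le(\lambda_i\circ f)(x),\quad\forall\,x\in\mathbb R^2.\tag{12}$$
Letting $x_1\to+\infty$, we obtain $\langle\lambda_i,v_1\rangle\le0$. These numbers add up to $\langle\mu,v_1\rangle=0$, so all of them vanish. The same limit in (12) now gives
$$\langle\lambda_i,u\rangle+x_2\langle\lambda_i,v_2\rangle\le0,\quad\forall\,x_2\in\mathbb R,$$
and so $\langle\lambda_i,v_2\rangle=0$. Therefore $v_1,v_2\in N(g)=\mathbb Rg$, say $v_1=\alpha g$ and $v_2=\beta g$.

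Applying $\lambda^+$ and $\lambda^-$ to the inequality $A\le_Df$ and using (10), we find that
$$\langle\lambda^\pm,u\rangle+\alpha x_1+\beta x_2\le(\chi\pm\psi)(x),\quad\forall\,x\in\mathbb R^2.$$
This contradicts Lemma 4.3(b), and the proof is complete. □

**Example 4.6.** The simplest case is the cone with four facets
$$D=\{y\in\mathbb R^3:|y_3|\le y_1,\ |y_3|\le y_2\}.$$
Here $f=(\varphi,\chi,\psi)$ and $\langle\mu,y\rangle=y_1$ form a singular pair on $\mathbb R^2$. By Theorem 3.1, the restriction of $f$ to any line is w-regular ε-subdifferentiable at every point, for all $\varepsilon\ge0$. Thus regularity cannot be tested on lines.

## 5. The Moreau-Rockafellar rule without regularity assumptions

We first prove a converse of Theorem 2.3 for positive errors. Here it is essential that the error may be a set, as in [7].

**Proposition 5.1.** *Let $f\in\Gamma(X)$, $x_0\in X$ and $\varepsilon>0$. Suppose that (3) holds for $f_1=0$, $f_2=f$ and all the admissible sets*
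$$C_\mu:=\{y\in Y:\langle\mu,y\rangle\ge\varepsilon\},\quad\mu\in D^+\setminus\{0\}.$$
*Then $f$ is w-regular ε-subdifferentiable at $x_0$.*

**Proof.** Let $\mu\in D^+\setminus\{0\}$ and $x^*\in\partial_\varepsilon(\mu\circ f)(x_0)$, and choose $e\in D$ with $\langle\mu,e\rangle=1$. The operator $T:=\langle x^*,\cdot\rangle e$ belongs to $\partial_{C_\mu}f(x_0)$. By (3), we can write $T=T_1+T_2$, where $T_2\in\hat\partial_qf(x_0)$ for some $q\in D$ and
$$(C_\mu-q-T_1(X))\cap(-\operatorname{int}D)=\emptyset.\tag{13}$$

If $\mu\circ T_1\ne0$, then $C_\mu-q-T_1(X)=Y$, contrary to (13). Hence $\mu\circ T_2=x^*$. Moreover, if $\langle\mu,q\rangle>\varepsilon$, then $C_\mu-q$ is a neighborhood of $0$, which also contradicts (13). Therefore
$$q':=q+(\varepsilon-\langle\mu,q\rangle)e$$
satisfies $q\le_Dq'$ and $\langle\mu,q'\rangle=\varepsilon$, and so $T_2\in\hat\partial_{q'}f(x_0)$. □

We can now state the main result.

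**Theorem 5.2.** *Let $X$ be a nonzero Hausdorff locally convex space, and let $D$ be a closed, pointed and solid convex cone in a nonzero Banach space $Y$. Fix $x_0\in X$ and $\varepsilon>0$. The following statements are equivalent.*

(a) *$Y$ is finite dimensional, and either $D$ is simplicial, or $\dim X=1$ and $D$ is polyhedral.*

(b) *Every $f\in\Gamma(X)$ is w-regular δ-subdifferentiable at every point, for all $\delta\ge0$.*

(c) *Every $f\in\Gamma(X)$ is w-regular ε-subdifferentiable at $x_0$.*

(d) *For all $f\in\Gamma(X)$ and $\mu\in D^+\setminus\{0\}$,*
$$\partial_\varepsilon(\mu\circ f)(x_0)\subset\bigcup_{q\in D}\mu\circ\hat\partial_qf(x_0).$$

(e) *Formula (3) holds at $x_0$ for all $f_1,f_2\in\Gamma(X)$ and all admissible sets $C$.*

**Proof.** The implication (a) ⇒ (b) is Theorem 3.1. The implication (b) ⇒ (e) is Theorem 2.3, and (e) ⇒ (c) is Proposition 5.1. It is obvious that (c) ⇒ (d).

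(d) ⇒ (a). By Lemma 3.4, there is no singular pair on $\mathbb R$. Theorem 4.1 and Proposition 4.2 then show that $Y$ is finite dimensional and $D$ is polyhedral. If $\dim X\ge2$, Lemma 3.4 also excludes singular pairs on $\mathbb R^2$, and $D$ is simplicial by Theorem 4.5. □

The error sets used in Proposition 5.1 are half-spaces. The next theorem shows that, on sufficiently large spaces, the rule already fails when the error is a single vector, as in [2].

**Theorem 5.3.** *Suppose that $X$ has a complemented subspace isomorphic to $\mathbb R\times Y$. (If $\dim Y<\infty$, this means that $\dim X>\dim Y$.) Fix $x_0\in X$ and $e\in\operatorname{int}D$. Then (3) holds at $x_0$ with $C=\{e\}$, for all $f_1,f_2\in\Gamma(X)$, if and only if $D$ is simplicial.*

**Proof.** Sufficiency follows from Theorem 5.2.

Suppose that $D$ is not simplicial. By Theorem 4.1, Proposition 4.2, Theorem 4.5 and Lemma 3.4, there is a singular pair $(f,\mu)$ on $\mathbb R^2$. After multiplying $f$ by a small positive number, we may assume that
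$$\mu\circ f\ge(\mu\circ f)(0)-\langle\mu,e\rangle.$$
Since $Y$ is isomorphic to $\mathbb R\times\ker\mu$, we may also assume that $x_0=0$ and $X=\mathbb R^2\times\ker\mu\times X'$ for some space $X'$. Define
$$f_1:=0,\qquad f_2(x,z,x'):=f(x),\qquad T(x,z,x'):=z.$$
As $\mu\circ T=0$, we have $T\in\partial_{\{e\}}(f_1+f_2)(0)$.

Suppose that $T=T_1+T_2$, with $q\in D$, $T_1\in\partial_{\{e-q\}}f_1(0)$ and $T_2\in\hat\partial_qf_2(0)$. Then $T_2(0,z,0)\le_Dq$ for all $z\in\ker\mu$. Replace $z$ by $\pm nz$, divide by $n$ and let $n\to\infty$. Since $D$ is closed and pointed, this gives $T_2(0,z,0)=0$. Hence $T_1(X)\supset\ker\mu$.

On the other hand, $T_1$ is not onto, because $e-q-T_1(X)$ does not meet $-\operatorname{int}D$. Thus $T_1(X)=\ker\mu$, and $\mu\circ T_2=\mu\circ T-\mu\circ T_1=0$. It follows that
$$x\mapsto f(0)-q+T_2(x,0,0)$$
is an affine minorant of $f$ whose composition with $\mu$ is constant. This is a contradiction. □

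**Remark 5.4.** (a) Exchanging the roles of $f_1$ and $f_2$ does not restore the rule. Let $(f,\mu)$ be a singular pair on $\mathbb R^2$, and consider $f_1(x,x'):=f(x')$ and $f_2(x,x'):=f(x)$ on $\mathbb R^2\times\mathbb R^2$. For large $\varepsilon$ we have $0\in\partial_{C_\mu}(f_1+f_2)(0)$.

Suppose that $T_2\in\hat\partial_qf_2(0)$ and $-T_2\in\partial_{C_\mu-q}f_1(0)$. Then $\mu\circ(f_1+T_2)$ is bounded below, so $\mu\circ T_2$ vanishes on $\mathbb R^2\times\{0\}$. This contradicts the singularity of $(f,\mu)$. By symmetry, (3) fails in both orders.

(b) In finite dimensions the obstruction lies at infinity. Let $x^*\in\partial_\varepsilon(\mu\circ f)(x_0)$ with $\varepsilon>0$, and suppose that $\mu\circ f-x^*$ attains its minimum at $\bar x$. The case $\varepsilon=0$ of (2), which holds by [11], gives $T\in\hat\partial_0f(\bar x)$ with $\mu\circ T=x^*$. By [7, Lemma 5.1], $T\in\hat\partial_qf(x_0)$ for
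$$q:=(f-T)(x_0)-(f-T)(\bar x)\in D,$$
and $\langle\mu,q\rangle\le\varepsilon$. After enlarging $q$, we see that $x^*$ belongs to the right-hand side of (2).

(c) Theorem 5.2 does not extend to arbitrary ordered locally convex spaces. In $Y=\mathbb R^{\mathbb N}$ with its usual cone, which is not solid, every continuous linear functional depends on finitely many coordinates. The proof of Theorem 3.1 then shows that every continuous convex mapping into $Y$ satisfies (2).

(d) We do not know which cones satisfy (3), for all $f_1,f_2\in\Gamma(X)$ and a single vector error, when $X$ does not fulfil the hypothesis of Theorem 5.3.
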